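# Making Agnostic Multi-Class Linear Classification Tractable with a Reject Option

Claude

*Autonomous unpublished manuscript*

## Abstract

Classification with rejection (CwR) lets a model decline to predict at a cost $c$. Consistency guarantees for CwR do not give an efficient learner when the model is misspecified. In that setting, matching the best linear classifier up to $\varepsilon$ has statistical query complexity $d^{\Omega(1/\varepsilon^2)}$, even for Gaussian inputs in $\mathbb R^d$. We show that a reject option removes this barrier. For every fixed $K$ and $c<1/2$, we give a $\mathrm{poly}(d,1/\varepsilon)$-time algorithm whose zero-one-$c$ risk is at most $\varepsilon$ plus the error of the best homogeneous $K$-class linear classifier, for near-Gaussian inputs and arbitrary labels. The algorithm also competes with $(K+1)$-class linear models that reject at any cost $c'>c$. First, we turn rejection into a strongly convex regularizer and minimize the regularized risk through a sequence of convex problems. Then, we show that the condition $c<\min\{c',1/2\}$ is necessary for statistical query algorithms. Finally, we characterize the query complexity of agnostic learning with rejection for arbitrary binary classes.

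## 1 Introduction

When a wrong prediction is expensive, it can be better to make none. *Classification with rejection* (CwR) formalizes this by charging $1$ for an error and $c$ for a rejection [7]. The resulting zero-one-$c$ loss is discontinuous, so most work has sought consistent surrogates.

Confidence-based methods threshold the scores of a classifier [3, 26, 22]. Other methods train a separate rejector [8] or combine cost-sensitive classifiers [6]. Generalizing Mozannar and Sontag [19], Cao et al. [5] treated rejection as class $K+1$ and showed that every calibrated multi-class loss then gives a consistent surrogate. Their estimation error bound assumes that the model contains a minimizer of the surrogate risk over all functions, and that the empirical risk can be minimized. It leaves open what can be learned efficiently when the model is wrong.

For ordinary classification, this *agnostic* problem is hard. Let OPT be the error of the best linear classifier. Under Gaussian inputs, polynomial regression reaches $\mathrm{OPT}+\varepsilon$ for halfspaces in time $d^{\tilde O(1/\varepsilon^2)}$ [18, 23], and statistical query (SQ) algorithms cannot do substantially better [15]. Faster algorithms settle for a multiple of OPT [2, 11, 12, 14], which leaves a constant excess risk when OPT is constant.

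Bousquet and Zhivotovskiy [4] found that rejection at a cost just below $1/2$ has a *statistical* benefit: it gives fast rates against the best classifier in a VC class. Related gains hold in online and active learning [21, 25]. These methods search or enumerate the class. The oracle-efficient method of Zhu and Nowak [27] relies on a regression model for the class-posterior probability.

In this paper, we show that rejection also has a *computational* benefit. Our contributions are as follows:

- We reach zero-one-$c$ risk $\mathrm{OPT}+\varepsilon$ in polynomial time for homogeneous multi-class linear models, for every $c<1/2$ and with no assumption on the labels. The benchmark may itself reject at any cost $c'>c$. With offsets, the time is quasi-polynomial. To our knowledge, this is new even for $K=2$.
- We show that the problem is at least as hard as exact agnostic learning of halfspaces if $c\ge1/2$ or $c=c'$. Near these thresholds, our exponent of $d$ matches the SQ lower bound up to logarithmic factors.
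- We learn a linear Chow's rule under bounded noise in polynomial time, at every rejection cost. This includes multi-class classification with Massart noise.
- We prove that, for any binary class and marginal, the deterministic SQ complexity of learning with rejection is governed by a local approximate dimension.

## 2 Preliminaries

In this section, we fix notation and state the learning goal.

### 2.1 Classification with Rejection

Examples $(x,y)\in\mathbb R^d\times\{1,\dots,K\}$ are drawn i.i.d., where $d,K\ge2$. We write $M=K+1$ and identify the reject option ® with index $M$. The loss $\ell_{01c}(a,y)$ equals $c$ if $a=M$ and $[\![a\ne y]\!]$ otherwise. The risk of a possibly randomized classifier $f$ is $R_{01c}(f)=\mathbb E[\ell_{01c}(f(x),y)]$.

We write $\Delta^M$ for the probability simplex, $e_j$ for its vertices, and $\|\cdot\|$ for the Euclidean norm. Running times count arithmetic operations and random draws, and $\varepsilon\in(0,1/2]$ throughout.

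### 2.2 Agnostic Learning of Linear Models

**Definition 1.** (Linear Models) $\mathcal H_{\rm aff}$ consists of the classifiers
$$h(x)=\operatorname{argmax}_{j\le M}\,(w_j^\top x+b_j),$$
with ties going to the smallest index. $\mathcal H_{\rm lin}$ is the subclass with all $b_j=0$. The symbol $\mathcal H$ stands for either class.

These are the linear models of the augmented-class framework [5]. Taking $w_M=w_1$ and $b_M=b_1$ recovers every ordinary $K$-class linear classifier.

**Assumption 1.** The density of $x$ lies between $1/B$ and $B$ times that of $\mathcal N=N(0,I_d)$, for a known $B\ge1$.

The marginal is otherwise unknown, and the law of $y$ given $x$ is arbitrary. Given costs $0\le c\le c'\le1$, the goal is a classifier $f$, not necessarily in $\mathcal H$, with
$$R_{01c}(f)\le\inf_{h\in\mathcal H}R_{01c'}(h)+\varepsilon. \tag{1}$$
For every $c'$, the right side is at most $\mathrm{OPT}+\varepsilon$. Table 1 compares this guarantee with earlier ones.

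**Table 1:** Agnostic guarantees for homogeneous linear classifiers under Gaussian inputs, with $K$, $\gamma$ and $c<1/2$ fixed. The results of [14] and [4] also cover log-concave and arbitrary marginals, respectively.

| Method | Multi-class | Rejects | Risk | Time |
|---|---|---|---|---|
| [18, 23] | × | × | $\mathrm{OPT}+\varepsilon$ | $d^{\tilde O(1/\varepsilon^2)}$ |
| [11] | × | × | $(1+\gamma)\mathrm{OPT}+\varepsilon$ | polynomial |
| [12] | ✓ | × | $O(\mathrm{OPT})+\varepsilon$ | $\mathrm{poly}(d)\,2^{\mathrm{poly}(1/\varepsilon)}$ |
| [14] | ✓ | × | $O(K)\,\mathrm{OPT}+\varepsilon$ | quasi-polynomial |
| [4] | × | ✓ | $\mathrm{OPT}+\varepsilon$ | searches the class |
| Proposed | ✓ | ✓ | $\mathrm{OPT}+\varepsilon$ | polynomial |

## 3 Rejection as Regularization of Ordinary Classification

In this section, we state the main theorem and reduce it to a regularized $M$-class problem. The proofs of the reduction are in Appendix A.

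**Theorem 1.** Let $c<\min\{c',1/2\}$ and $\lambda=\min\{1/2-c,\ (c'-c)/2\}$. Under Assumption 1, there is an algorithm that, with probability at least $0.9$, outputs a deterministic classifier satisfying (1). Its sample size, its running time and the time to evaluate its output are at most
$$d^{\,O(B^4K^4\Lambda^3/\lambda^2)}\;\varepsilon^{-O(K^2)},\qquad
\Lambda=\begin{cases}K+\log(B/\lambda),&\mathcal H=\mathcal H_{\rm lin},\\ \log\big(BK/(\lambda\varepsilon)\big),&\mathcal H=\mathcal H_{\rm aff}.\end{cases}\tag{2}$$

For $\mathcal H_{\rm lin}$ and fixed $K,B,c,c'$, the bound (2) is polynomial in $d$ and $1/\varepsilon$.

**Definition 2.** (Regularized Risk) Let $(x,\ell)$ be random, with a cost vector $\ell\in[0,1]^M$. For a classifier $h$ and a map $q:\mathbb R^d\to\Delta^M$, define
$$R(h)=\mathbb E[\ell_{h(x)}],\qquad S_\lambda(q)=\mathbb E\big[\ell^\top q(x)-\lambda(1-\|q(x)\|^2)\big].$$

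For CwR we take $\ell_j=\ell_{01c'}(j,y)$, so that $R=R_{01c'}$. Up to an additive constant, $S_\lambda$ is then the risk of the surrogate $\Phi(q,y)+(1-c')\Phi(q,M)$ of [5], with
$$\Phi(q,y)=1-q_y+\tfrac{\lambda}{2-c'}\|q\|^2 .$$
This loss interpolates between the mean absolute error and the squared loss, as in Q-aggregation [10]. We pair it with a link that rejects on disagreement, an idea from [4].

**Definition 3.** (Two-Draw Link) Given $x$, the randomized classifier $f_q$ draws $a,a'$ independently from $q(x)$. It rejects if $a$ and $a'$ are distinct members of $\{1,\dots,K\}$, and outputs $a$ otherwise.

**Lemma 1.** With $\lambda$ as in Theorem 1, $R_{01c}(f_q)\le S_\lambda(q)$ for every $q$.

Theorem 1 therefore follows from the next result, which allows arbitrary costs.

**Theorem 2.** Let $\lambda\in(0,1/2]$, and let $(x,\ell)$ have any distribution satisfying Assumption 1. Within the resources (2), one can find a map $q$ such that, with probability at least $0.95$,
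$$S_\lambda(q)\le\inf_{h\in\mathcal H}R(h)+\varepsilon .$$

## 4 Minimizing the Regularized Risk

The algorithm maintains a subspace $U$ of dimension at most $M$. In each round it fits a predictor with features adapted to $U$. Either this predictor already beats the benchmark, or it is close enough to the benchmark to reveal a better subspace.

Localized polynomial regression was used for halfspaces by Daniely [11], and was alternated with refitting by Awasthi et al. [1]. Conditional moments were used to grow a subspace by Diakonikolas et al. [12]. Our analysis must keep every error *proportional* to the current distance from the benchmark, for arbitrary labels and arbitrarily thin classes.

### 4.1 Formulation of a Convex Surrogate

For $v\in\mathbb R^M$, let
$$G(v)=\min_{q\in\Delta^M}\big\{\|v-q\|_1-\lambda(1-\|q\|^2)\big\},$$
and let $\pi(v)$ be the unique minimizer. The function $G$ is convex and $1$-Lipschitz in $\|\cdot\|_1$. A convex quadratic program in $O(M)$ variables gives $\pi(v)$ and a subgradient of $G$. For a score function $g$, define the convex objective
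$$F(g)=\mathbb E\big[\ell^\top g(x)+G(g(x))\big].$$

**Lemma 2.** Let $\mathcal C$ be a convex set of integrable score functions, and let $\hat g\in\mathcal C$ satisfy $F(\hat g)\le\inf_{\mathcal C}F+\zeta$. Put $q=\pi\circ\hat g$ and $\hat h=\operatorname{argmax}_jq_j$. For every classifier $h$ and every $g\in\mathcal C$,
$$S_\lambda(q)+\tfrac\lambda4\Pr(\hat h\ne h)\le R(h)+2\,\mathbb E\|g(x)-e_{h(x)}\|_1+2\zeta .$$

The proof is in Appendix B, and holds for any marginal and any $M\ge2$. The lemma says that if $q$ fails to beat $h$, then $\hat h$ is close to $h$.

### 4.2 Relative Approximation Error Bound

For a subspace $U$, write $x=u+z$ with $u\in U$ and $z\in U^\perp$. Under $\mathcal N$, define
$$\rho_h(u)=1-\max_j\Pr_z\big(h(u+z)=j\big),\qquad r_h(U)=\mathbb E_u[\rho_h(u)].$$
Thus $r_h(U)$ is the Gaussian distance from $h$ to the nearest classifier that depends only on $u$.

For $\kappa\in(0,1)$, set
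$$J=\begin{cases}\lceil16^M/\kappa^2\rceil,&\mathcal H=\mathcal H_{\rm lin},\\ \lceil1/(\kappa\varepsilon)\rceil,&\mathcal H=\mathcal H_{\rm aff},\end{cases}\qquad t=\sqrt{2\log(MJ/\kappa)},\qquad D=\lceil9M^2t^4/\kappa^2\rceil .$$
Note that $t\ge1$. We fix $\kappa$ to be the largest of $1/2,1/4,\dots$ such that
$$2000\,B^2Mt\kappa\le\lambda. \tag{3}$$

We need two geometric facts, proved in Appendix C. The first says that the first moments of the classes control noise sensitivity linearly, with no condition on the weights.

**Lemma 3.** Let $h\in\mathcal H_{\rm aff}$, let $P$ be an orthogonal projection, and let $\omega(x)\in[0,1]$ depend only on $x-Px$. For independent $x\sim\mathcal N$ and $\xi\sim N(0,P)$, put $x_\sigma=x-Px+(\cos\sigma)Px+(\sin\sigma)\xi$. For every $\sigma\ge0$,
$$\mathbb E\big[\omega(x)\|e_{h(x_\sigma)}-e_{h(x)}\|_1\big]\le\sigma M\sum_{j=1}^M\big\|\mathbb E\big[\omega(x)[\![h(x)=j]\!]Px\big]\big\| .$$

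The second says that slices $u+U^\perp$ on which $h$ is almost constant contribute little to $r_h(U)$. This is the only place where homogeneity is used.

**Lemma 4.** For every $h\in\mathcal H$ and every $U$, we have $\mathbb E_u\min\{\rho_h(u),1/J\}\le\kappa(r_h(U)+\varepsilon)$.

Together they give the following bound, proved in Appendix D.

**Lemma 5.** There is a number $Q=(M/(\kappa\varepsilon))^{O(M)}$ with the following property. For every $U$ with $\dim U\le M$, there is an explicit feature map $\psi_U$ with at most $Q(d+1)^D$ coordinates and $\mathbb E_{\mathcal N}\|\psi_U\|^2\le(d+1)^D$. Every $h\in\mathcal H$ admits a matrix $A$ with $\|A\|_F^2\le Q$ and
$$\mathbb E_{\mathcal N}\|A\psi_U(x)-e_{h(x)}\|_1\le8\kappa(r_h(U)+\varepsilon).$$

### 4.3 Updating the Subspace

The next lemma, proved in Appendix E, turns any classifier close to $h$ into a good subspace. It needs no labels.

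**Lemma 6.** Let $\dim U\le M$, let $\hat h$ be any classifier, and let $\alpha\in(0,1/2)$. With $\mathrm{poly}(d,J)\,(M/(\kappa\varepsilon\alpha))^{O(M^2)}$ operations and evaluations of $\hat h$, one can find $U^+$ with $\dim U^+\le M$ such that, with probability at least $1-2\alpha$, every $h\in\mathcal H$ satisfies
$$r_h(U^+)\le6Mt\Pr_{\mathcal N}(\hat h\ne h)+3M\kappa(r_h(U)+\varepsilon).$$

**Algorithm.** Set $U_0=\{0\}$ and $T=\lceil\log_2(2/\varepsilon)\rceil$. For $i=0,\dots,T$, use fresh samples to do the following.

1. Minimize $F$ to within $\kappa\varepsilon$ over $\{A\psi_{U_i}:\|A\|_F^2\le Q\}$ by stochastic subgradient descent. Obtain $q_i$ and $\hat h_i$ as in Lemma 2.
2. Apply Lemma 6 to $U_i$ and $\hat h_i$ to obtain $U_{i+1}$.

Return the $q_i$ with the smallest regularized risk on a validation sample. Appendix F shows that this algorithm proves Theorem 2.

## 5 Theoretical Analysis

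In this section, we show that the condition on the costs is sharp. We then treat bounded noise and arbitrary binary classes.

### 5.1 Necessity of the Condition on the Costs

**Theorem 3.** Let $0<c\le c'\le1$, and suppose a learner attains (1) for $\mathcal H_{\rm lin}$ under the marginal $\mathcal N$. Consider any distribution on $\mathbb R^d\times\{\pm1\}$ with this marginal. One call to the learner and $O(1/\varepsilon^2)$ further examples give, with additional failure probability $0.01$, a binary classifier whose error exceeds that of the best homogeneous halfspace by at most

- (a) $2\varepsilon+\max\{0,\,1/2-c\}$;
- (b) $(\varepsilon+c'-c)/\min\{c,1-2c\}$, if $c<1/2$.

The proof is in Appendix G, and both reductions preserve the SQ model. An SQ algorithm sees the data only through expectations of $[-1,1]$-valued functions, returned up to a given tolerance. Diakonikolas et al. [15] proved the following for every sufficiently small fixed $\varepsilon_0$ and all large $d$. An SQ algorithm that agnostically learns homogeneous halfspaces under $\mathcal N$ to excess error $\varepsilon_0$ needs either $2^{d^{\Omega(1)}}$ queries or tolerance $d^{-\Omega(1/\varepsilon_0^2)}$.

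Hence no SQ algorithm of complexity $\mathrm{poly}(d,1/\varepsilon)$ attains (1) if $c\ge1/2$ or $c=c'$. Taking $\varepsilon=\lambda$ also gives the lower bound $d^{\Omega(1/\lambda^2)}$, both as $c\uparrow1/2$ with $c'=1$ and as $c'\downarrow c$ with $c<1/2$ fixed. For fixed $K$ and $B$, the exponent of $d$ in (2) for $\mathcal H_{\rm lin}$ is $O(\log^3(1/\lambda)/\lambda^2)$.

### 5.2 Learning Chow's Rule under Bounded Noise

When Chow's rule is linear and wins by a margin, the two costs need not differ, and the argmax link of [5] suffices.

**Corollary 1.** Let $c\in[0,1]$ and $\beta\in(0,1]$, and let Assumption 1 hold. Suppose there is $h^*\in\mathcal H$ such that, almost surely, the conditional zero-one-$c$ risk of every action other than $h^*(x)$ exceeds that of $h^*(x)$ by at least $\beta$. Apply Theorem 2 with $\ell_j=\ell_{01c}(j,y)$, $\lambda=\beta/4$ and accuracy $\beta\varepsilon/4$. With probability at least $0.95$,
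$$\Pr\big(\operatorname{argmax}_jq_j(x)\ne h^*(x)\big)\le\varepsilon .$$

The proof is in Appendix G. For $c=1$, the hypothesis is the multi-class Massart condition: the largest posterior probability exceeds the second largest by $\beta$.

With offsets, the corollary includes Massart learning of biased halfspaces, for which an SQ lower bound of $d^{\Omega(\log(1/\varepsilon))}$ is known [13]. A polynomial bound in Theorem 2 should therefore not be expected for $\mathcal H_{\rm aff}$.

### 5.3 Characterization for Arbitrary Binary Classes

Let $H$ be any nonempty class of $\{\pm1\}$-valued classifiers on a space with a known marginal $\mu$.

**Definition 4.** (Local Approximate Dimension) $N_H(\gamma,\varepsilon)$ is the least $N$ with the following property. For each $h_0\in H$, there is a linear space $V\subset L^1(\mu)$ of dimension at most $N$ such that
$$\min_{v\in V}\mathbb E_\mu|h-v|\le\gamma\Pr_\mu(h\ne h_0)+\varepsilon\quad\text{for all }h\in H .$$

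**Theorem 4.** Let $c=1/2-\lambda$ with $\lambda\in[0,1/4]$. Call a deterministic SQ algorithm *successful* if, for every law of $y$ given $x$, it outputs a possibly randomized classifier $f$ with $R_{01c}(f)\le\inf_{h\in H}\Pr(h(x)\ne y)+\varepsilon$.

- (a) Every successful algorithm makes at least $N_H(8\lambda,4\varepsilon)-1$ queries in the worst case, whatever its tolerance.
- (b) Let $\lambda>0$, $\gamma=\lambda/200$ and $N=N_H(\gamma,\gamma\varepsilon)<\infty$. Some successful algorithm makes $O(N\log(1/\varepsilon))$ queries of tolerance $(\gamma\varepsilon/N)^2/2$.

The proof is in Appendix H. Part (a) adapts the $L^1$ duality argument of [9, 15]; see also [17]. At $\lambda=0$, the whole class must be approximated to accuracy $O(\varepsilon)$. Rejection weakens this requirement to approximation at *relative* accuracy $\Theta(\lambda)$ around each member of the class.

## 6 Conclusion

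We showed that a reject option at any cost below $1/2$ makes agnostic learning of homogeneous multi-class linear models polynomial-time under near-Gaussian inputs. The learner minimizes an augmented-class surrogate and needs no identifiability condition. We also showed that the condition on the costs is necessary in the SQ model, and identified the quantity that governs the query complexity for general binary classes.

## References

[1] P. Awasthi, M.-F. Balcan, N. Haghtalab, and H. Zhang. Learning and 1-bit compressed sensing under asymmetric noise. In *COLT*, 2016.

[2] P. Awasthi, M.-F. Balcan, and P. M. Long. The power of localization for efficiently learning linear separators with noise. *J. ACM*, 2017.

[3] P. L. Bartlett and M. H. Wegkamp. Classification with a reject option using a hinge loss. *J. Mach. Learn. Res.*, 2008.

[4] O. Bousquet and N. Zhivotovskiy. Fast classification rates without standard margin assumptions. *Information and Inference*, 2021.

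[5] Y. Cao, T. Cai, L. Feng, L. Gu, J. Gu, B. An, G. Niu, and M. Sugiyama. Generalizing consistent multi-class classification with rejection to be compatible with arbitrary losses. In *NeurIPS*, 2022.

[6] N. Charoenphakdee, Z. Cui, Y. Zhang, and M. Sugiyama. Classification with rejection based on cost-sensitive classification. In *ICML*, 2021.

[7] C. Chow. On optimum recognition error and reject tradeoff. *IEEE Trans. Inf. Theory*, 1970.

[8] C. Cortes, G. DeSalvo, and M. Mohri. Learning with rejection. In *ALT*, 2016.

[9] D. Dachman-Soled, V. Feldman, L.-Y. Tan, A. Wan, and K. Wimmer. Approximate resilience, monotonicity, and the complexity of agnostic learning. In *SODA*, 2015.

[10] D. Dai, P. Rigollet, and T. Zhang. Deviation optimal learning using greedy Q-aggregation. *Annals of Statistics*, 2012.

[11] A. Daniely. A PTAS for agnostically learning halfspaces. In *COLT*, 2015.

[12] I. Diakonikolas, G. Iakovidis, D. M. Kane, and N. Zarifis. Robust learning of multi-index models via iterative subspace approximation. arXiv:2502.09525, 2025.

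[13] I. Diakonikolas, D. M. Kane, V. Kontonis, C. Tzamos, and N. Zarifis. Learning general halfspaces with general Massart noise under the Gaussian distribution. In *STOC*, 2022.

[14] I. Diakonikolas, D. M. Kane, and M. Ma. Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961, 2026.

[15] I. Diakonikolas, D. M. Kane, T. Pittas, and N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. In *COLT*, 2021.

[16] H. Edelsbrunner, J. O'Rourke, and R. Seidel. Constructing arrangements of lines and hyperplanes with applications. *SIAM J. Comput.*, 1986.

[17] V. Feldman. A complete characterization of statistical query learning with applications to evolvability. *J. Comput. Syst. Sci.*, 2012.

[18] A. T. Kalai, A. R. Klivans, Y. Mansour, and R. A. Servedio. Agnostically learning halfspaces. *SIAM J. Comput.*, 2008.

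[19] H. Mozannar and D. Sontag. Consistent estimators for learning to defer to an expert. In *ICML*, 2020.

[20] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*, 2009.

[21] G. Neu and N. Zhivotovskiy. Fast rates for online prediction with abstention. In *COLT*, 2020.

[22] C. Ni, N. Charoenphakdee, J. Honda, and M. Sugiyama. On the calibration of multiclass classification with rejection. In *NeurIPS*, 2019.

[23] L. Pesenti, L. Slot, and M. Wiedmer. Agnostic learning in (almost) optimal time via Gaussian surface area. arXiv:2603.06027, 2026.

[24] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Springer, 1986.

[25] N. Puchkin and N. Zhivotovskiy. Exponential savings in agnostic active learning through abstention. In *COLT*, 2021.

[26] H. G. Ramaswamy, A. Tewari, and S. Agarwal. Consistent algorithms for multiclass classification with an abstain option. *Electronic Journal of Statistics*, 2018.

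[27] Y. Zhu and R. Nowak. Efficient active learning with abstention. In *NeurIPS*, 2022.

## A Proof of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Fix $(x,y)$. The draws $(a,a')$ and $(a',a)$ are equally likely, so we may average the loss of $f_q$ over the two orders. Let $\bar\ell=(\ell_a+\ell_{a'})/2$.

- If $a=a'$, the loss is at most $\bar\ell$, since $c\le c'$.
- If $a,a'$ are distinct labels, at least one is wrong. So $\bar\ell\ge1/2$, and the loss is $c\le\bar\ell-(1/2-c)$.
- If exactly one of them is ®, the averaged loss is $\bar\ell-(c'-c)/2$.

The expected loss is thus at most $\mathbb E\bar\ell-\lambda\Pr(a\ne a')=\ell^\top q-\lambda(1-\|q\|^2)$. □

*Proof of Theorem 1.* Theorem 2 at accuracy $\varepsilon/4$ and Lemma 1 give $R_{01c}(f_q)\le\inf_{\mathcal H}R_{01c'}+\varepsilon/4$.

To remove the randomness, generate $a,a'$ by inverse distribution functions from a uniform seed in $[0,1]^2$ that is shared by all $x$. Each seed defines a deterministic classifier. Its risk lies in $[0,1]$ and has mean $R_{01c}(f_q)$ over the seed. By Markov's inequality, it is at most $R_{01c}(f_q)+\varepsilon/4$ with probability at least $\varepsilon/5$.

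Draw $O(1/\varepsilon)$ seeds, estimate each risk to within $\varepsilon/4$ on fresh data, and keep the best. These steps can be made to fail with probability at most $0.05$. □

## B Proof of Lemma 2

*Proof.* For $g\in\mathcal C$ and a $\Delta^M$-valued function $p$, let
$$\mathcal J(g,p)=\mathbb E\big[\ell^\top g+\|g-p\|_1-\lambda(1-\|p\|^2)\big].$$
Then $\mathcal J(g,p)\ge F(g)$ and $\mathcal J(\hat g,q)=F(\hat g)$. Convexity and the parallelogram identity give
$$\mathcal J(\hat g,q)-\zeta\le\mathcal J\Big(\frac{\hat g+g}2,\frac{q+e_h}2\Big)\le\frac{\mathcal J(\hat g,q)+\mathcal J(g,e_h)}2-\frac\lambda4\mathbb E\|q-e_h\|^2 .$$
Therefore
$$\mathcal J(\hat g,q)+\tfrac\lambda2\mathbb E\|q-e_h\|^2\le\mathcal J(g,e_h)+2\zeta .$$
Since $\ell\in[0,1]^M$, we have $\mathcal J(\hat g,q)\ge S_\lambda(q)$ and $\mathcal J(g,e_h)\le R(h)+2\mathbb E\|g-e_h\|_1$. Finally, wherever $\hat h\ne h$ we have $q_{\hat h}\ge q_h$, and so $\|q-e_h\|^2\ge(1-q_h)^2+q_h^2\ge1/2$. □

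## C Proof of Lemmas 3 and 4

All expectations in Appendices C–E are Gaussian.

*Proof of Lemma 3.* If several indices have the same affine score, keep only the first, since the others are never chosen. For $\nu>0$, let $p(x)$ be the softmax of $\nu$ times the remaining scores. Then $p\to e_h$ almost surely as $\nu\to\infty$. By dominated convergence, it suffices to prove the inequality with $p$ in place of $e_h$ on both sides.

We have $\nabla p_j=\nu\sum_kp_jp_k(w_j-w_k)$. Put $a_{jk}=\nu\,\mathbb E[\omega p_jp_k]$, which is nonnegative and symmetric. Since $\omega$ does not depend on $Px$, Gaussian integration by parts gives
$$m_j:=\mathbb E[\omega p_jPx]=\sum_ka_{jk}P(w_j-w_k). \tag{4}$$

Next we use the Maurey–Pisier rotation argument [24]. For each $\theta$, the pair $(x_\theta,\,dx_\theta/d\theta)$ has the same law as $(x,\xi)$, and $\omega(x_\theta)=\omega(x)$. Integrating over $\theta\in[0,\sigma]$ gives
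$$\mathbb E\big[\omega\|p(x_\sigma)-p(x)\|_1\big]\le\sigma\,\mathbb E_\xi\sum_{j,k}a_{jk}|v_j-v_k|,\qquad v_j=w_j^\top\xi. \tag{5}$$

Fix $\xi$ and order the indices by decreasing $v_j$. Let $I$ be an initial segment of this order. By (4) and the symmetry of $a$,
$$\sum_{j\in I,\,k\notin I}a_{jk}|v_j-v_k|=\sum_{j\in I}m_j^\top\xi\le\frac12\sum_j|m_j^\top\xi|,$$
where the last step uses $\sum_jm_j=0$. Each pair of distinct indices is separated by at least one of the fewer than $M$ proper initial segments. The double sum in (5) is therefore at most $M\sum_j|m_j^\top\xi|$. The bound $\mathbb E|m_j^\top\xi|\le\|m_j\|$ completes the proof. □

*Proof of Lemma 4.* For $\mathcal H_{\rm aff}$, the claim follows from $1/J\le\kappa\varepsilon$. Let $h\in\mathcal H_{\rm lin}$, write $\rho=\rho_h$, and let $P$ project onto $U^\perp$. For $u\in U$ and $j=h(u)$, define
$$\tau(u)=\min_{k:\,Pw_k\ne Pw_j}\frac{(w_j-w_k)^\top u}{\|P(w_j-w_k)\|}\in[0,\infty].$$

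Let $\Psi$ be the upper tail function of $N(0,1)$. On the slice $u+U^\perp$, an index $k\ne j$ with $Pw_k=Pw_j$ is never chosen. Every other $k\neq j$ beats $j$ with probability at most $\Psi(\tau(u))\le1/2$, and the minimizing $k$ does so with exactly this probability. Hence
$$\Psi(\tau(u))\le\rho(u)\le M\Psi(\tau(u)).$$

For $a\ge0$ we have $e^{-a^2}/\sqrt8\le\Psi(a)\le e^{-a^2/2}/2$. The lower bound follows by integrating $e^{-(a+v)^2/2}\ge e^{-a^2-v^2}$ over $v\ge0$. Thus $\sqrt{\Psi(a)}\le2\Psi(a/2)$. Homogeneity gives $\tau(u/2)=\tau(u)/2$, so
$$\sqrt{\rho(u)}\le2\sqrt M\,\rho(u/2).$$

The function $\rho$ depends on $u$ only through $(w_j^\top u)_{j\le M}$, and hence through a projection of dimension at most $M$. In that dimension, the density of $N(0,I/4)$ is at most $2^M$ times that of $N(0,I)$. Therefore $\mathbb E\sqrt\rho\le2^{M+1}\sqrt M\,\mathbb E\rho\le4^Mr_h(U)$, and
$$\mathbb E\min\{\rho,1/J\}\le\mathbb E\sqrt{\rho/J}\le\kappa\,r_h(U).\qquad\square$$

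## D Proof of Lemma 5

We first record a truncation bound. For functions $\omega(u)\in[0,1]$ and $\phi(x)\in[-1,1]$,
$$\|\mathbb E[\omega\phi z]\|\le t\,\mathbb E|\phi|+\frac{\kappa}{MJ}\,\mathbb E\omega. \tag{6}$$
Indeed, for a unit vector $v\in U^\perp$ we have $|\phi\,v^\top z|\le t|\phi|+(|v^\top z|-t)_+$. The last term is independent of $u$ and has mean at most $e^{-t^2/2}=\kappa/(MJ)$.

*Proof of Lemma 5.* Write $\rho=\rho_h$, $r=r_h(U)$ and $s=r+\varepsilon$.

**Features.** Fix orthonormal bases of $U$ and $U^\perp$, and let $L=\lceil2M^3/(\kappa\varepsilon)\rceil$. Obtain $\bar u$ by rounding each coordinate of $u$ to the nearest point of $\{i/L:i\in\mathbb Z,\ |i|\le L^2\}$. There are at most $Q=(2L^2+1)^M$ grid points.

The features are the products of an indicator $[\![\bar u=v]\!]$, for a grid point $v$, with an orthonormal Hermite polynomial in $z$ of degree at most $D$. There are at most $(d+1)^D$ such polynomials, which gives both claims about $\psi_U$.

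**Rounding.** Except with probability $M/L^2$, every coordinate of $u$ is at most $L$ in absolute value, and then $\|u-\bar u\|\le\sqrt M/L$. In that case, $h(x)\ne h(\bar u+z)$ requires $x$ to lie within $\sqrt M/L$ of one of at most $M^2$ fixed hyperplanes. Hence
$$\mathbb E|\rho(u)-\rho(\bar u)|\le\Pr\big(h(x)\ne h(\bar u+z)\big)\le\frac M{L^2}+\frac{M^{5/2}}L\le\kappa\varepsilon. \tag{7}$$

**One slice.** Fix a grid point $v$. Let $\phi(z)=e_{h(v+z)}$, and let $j^*$ be the most likely value of $h(v+z)$. Then $\mathbb E\|\phi-e_{j^*}\|_1=2\rho(v)$. If $\rho(v)<1/J$, we approximate $\phi$ by the constant $e_{j^*}$.

Otherwise we smooth and then truncate, as in [23]. Applying (6) to the coordinates of $\phi-e_{j^*}$ gives
$$\sum_j\|\mathbb E[\phi_jz]\|\le2t\rho(v)+\kappa/J\le3t\rho(v).$$
Put $\sigma=\kappa/(3Mt)$ and $\tilde\phi(z)=\mathbb E_\xi\,\phi(z\cos\sigma+\xi\sin\sigma)$, with $\xi$ standard Gaussian in $U^\perp$. The map $z\mapsto h(v+z)$ is an affine classifier, so Lemma 3 gives $\mathbb E\|\tilde\phi-\phi\|_1\le\kappa\rho(v)$.

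Smoothing multiplies Hermite coefficients of degree $k$ by $\cos^k\sigma\le e^{-k\sigma^2/2}$. Since $\mathbb E\|\phi\|^2=1$ and $D\sigma^2\ge t^2$, truncating $\tilde\phi$ at degree $D$ adds an expected $\ell_1$ error of at most $\sqrt M\,e^{-t^2/2}\le\kappa/J\le\kappa\rho(v)$.

**All slices.** In both cases the squared coefficients sum to at most $1$, and the error is at most $2\kappa\rho(v)+2\min\{\rho(v),1/J\}$. Collect the coefficients in $A$, so that $\|A\|_F^2\le Q$. By (7) and Lemma 4,
$$\mathbb E\|A\psi_U-e_h\|_1\le2\kappa(r+\kappa\varepsilon)+2(\kappa s+\kappa\varepsilon)+2\kappa\varepsilon\le8\kappa s.\qquad\square$$

## E Proof of Lemma 6

*Proof.* The procedure first enlarges $U$ and then reduces the dimension.

**Enlargement.** Let $\omega(u)$ be the probability that $\hat h(u+z_1),\dots,\hat h(u+z_J)$ are not all equal, for independent standard Gaussian vectors $z_i\in U^\perp$. Each vector $\mathbb E[\omega(u)[\![\hat h(x)=j]\!]z]$ has an unbiased estimator that uses $J+1$ evaluations of $\hat h$ and has second moment at most $d$.

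Averaging $\mathrm{poly}(d,M,1/(\kappa\varepsilon\alpha))$ copies gives estimates $\hat m_j$ whose errors have norms summing to at most $\kappa\varepsilon$, with probability at least $1-\alpha$. Set $U'=U+\operatorname{span}\{\hat m_1,\dots,\hat m_M\}$.

**Reduction.** Among affine classifiers with weights in $U'$, find one, $h''$, that minimizes disagreement with $\hat h$ on $n$ Gaussian points. Let $U^+$ be the span of its weights.

The labels of these points are determined by the signs of at most $nM^2$ linear functions of at most $M(2M+1)$ parameters. So there are $(nM)^{O(M^2)}$ labelings, and they can be enumerated in that time [16]. By the VC inequality, $n=\mathrm{poly}(M,1/(\kappa\varepsilon\alpha))$ makes $\Pr(h''\ne\hat h)$ optimal to within $\kappa\varepsilon$, with probability at least $1-\alpha$.

**Analysis.** Assume both events hold. Fix $h\in\mathcal H$, and write $r=r_h(U)$, $s=r+\varepsilon$ and $\delta=\Pr(\hat h\ne h)$. We have $\mathbb E|\rho_h-\rho_{\hat h}|\le\delta$. The definition of $\omega$ gives
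$$\omega\le J\rho_{\hat h},\qquad 1-\omega\le(1-\rho_{\hat h})^{J-1}.$$
Since $a(1-a)^{J-1}\le\min\{a,1/J\}$ on $[0,1]$, Lemma 4 yields
$$\mathbb E\omega\le J(r+\delta),\qquad\mathbb E[(1-\omega)\rho_h]\le\delta+\mathbb E\min\{\rho_{\hat h},1/J\}\le2\delta+\kappa s. \tag{8}$$

Let $m_j=\mathbb E[\omega[\![h=j]\!]z]$. Applying (6) to $[\![h=j]\!]-[\![\hat h=j]\!]$ and using (8),
$$\sum_j\|m_j-\hat m_j\|\le2t\delta+\kappa(r+\delta)+\kappa\varepsilon\le3t\delta+\kappa s .$$

Let $P$ project onto $(U')^\perp$, and put $\tilde x=x-Px+\xi$ with an independent $\xi\sim N(0,P)$. We have $P\hat m_j=0$ and $Px=Pz$, and $\omega$ depends only on $x-Px$. Lemma 3 with $\sigma=\pi/2$ therefore gives
$$\mathbb E\big[\omega[\![h(x)\ne h(\tilde x)]\!]\big]\le\frac\pi4M\sum_j\|Pm_j\|\le M(3t\delta+\kappa s).$$
Given $u$, both $x$ and $\tilde x$ are standard Gaussian on $u+U^\perp$. Their labels under $h$ thus differ with probability at most $2\rho_h(u)$. Combining this with (8),
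$$\Pr\big(h(x)\ne h(\tilde x)\big)\le(3Mt+4)\delta+(M+2)\kappa s .$$

For some fixed value $\xi_0$, the classifier $h'(x)=h(x-Px+\xi_0)$ satisfies the same bound on $\Pr(h'\ne h)$. It is affine with weights in $U'$. Using $M\ge2$ and $t\ge1$, we conclude that
$$r_h(U^+)\le\Pr(h''\ne h)\le\Pr(h'\ne h)+2\delta+\kappa\varepsilon\le6Mt\delta+3M\kappa s.\qquad\square$$

## F Proof of Theorem 2

*Proof.* Let $\alpha=1/(100(T+1))$.

**Optimization.** The objective in Step 1 is convex in $A$, on a ball of radius $\sqrt Q$. Its stochastic subgradients have the form $(\ell+v)\psi_{U_i}^\top$ with $\|v\|_\infty\le1$. Their second moment is at most $\Gamma^2=4MB(d+1)^D$.

After $n$ steps, averaged projected subgradient descent has expected suboptimality $O(\Gamma\sqrt{Q/n})$ [20]. By Markov's inequality, $n=O(\Gamma^2Q/(\alpha\kappa\varepsilon)^2)$ gives accuracy $\kappa\varepsilon$ with probability at least $1-\alpha$.

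By Hoeffding's inequality, a validation sample of size $O(\varepsilon^{-2}\log(T+1))$ estimates every $S_\lambda(q_i)$ to within $\varepsilon/4$ with probability $0.99$. All steps therefore succeed with probability at least $0.95$, and we assume that they do.

**Correctness.** Fix $h\in\mathcal H$ with $R(h)\le\inf_{\mathcal H}R+\varepsilon/4$. Put $r_i=r_h(U_i)$ and $\delta_i=\Pr_{\mathcal N}(\hat h_i\ne h)$. Lemmas 2 and 5 and Assumption 1 give
$$S_\lambda(q_i)+\frac{\lambda}{4B}\,\delta_i\le R(h)+18B\kappa(r_i+\varepsilon). \tag{9}$$

We claim that $S_\lambda(q_i)\le R(h)+\varepsilon/4$ for some $i$. Suppose not. Then (9) gives $\delta_i\le72B^2\kappa(r_i+\varepsilon)/\lambda$ for every $i$. By Lemma 6 and (3),
$$r_{i+1}\le\Big(\frac{432B^2Mt\kappa}\lambda+3M\kappa\Big)(r_i+\varepsilon)\le\frac{r_i+\varepsilon}4 .$$
Since $r_0\le1$, we get $r_T\le4^{-T}+\varepsilon/3\le\varepsilon$. Now (9) gives $S_\lambda(q_T)\le R(h)+36B\kappa\varepsilon\le R(h)+\varepsilon/4$, a contradiction.

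Validation loses at most $\varepsilon/2$, so the output satisfies $S_\lambda(q)\le\inf_{\mathcal H}R+\varepsilon$.

**Complexity.** The maximality of $\kappa$ gives $1/\kappa\le4000B^2Mt/\lambda$. Substituting this into the definition of $t$ gives $t^2=O(\Lambda+\log t)$, so $t^2=O(\Lambda)$. Hence $D=O(B^4K^4\Lambda^3/\lambda^2)$.

The total cost is polynomial in $(d+1)^D$, $J$, $B$ and $(M/(\kappa\varepsilon))^{M^2}$. Each of $J$, $B$ and $(M/\kappa)^{M^2}$ is $2^{O(D)}$, which gives (2). □

## G Proof of Theorem 3 and Corollary 1

*Proof of Theorem 3.* (a) Rename the labels $+1,-1$ as $1,2$. Every homogeneous halfspace lies in $\mathcal H_{\rm lin}$: take $w_2=-w_1$ and all other weights equal to $w_1$.

Run the learner, and replace each output outside $\{1,2\}$ by a fair coin. This raises the risk by at most $\max\{0,1/2-c\}$. One of the two constant replacements is at least as good as the coin, and validation selects between them at a loss of at most $\varepsilon$.

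(b) Let $\beta=\min\{c,1-2c\}$ and $\eta(x)=\mathbb E[y\mid x]$. Relabel each example as $2$ with probability $c-\beta y$, and as $1$ otherwise. Action $1$ then has conditional risk $c-\beta\eta$, rejection has risk $c$, and every other action has risk at least $1-c-\beta\ge c$.

For a classifier $f$, let $\bar f=+1$ where $f=1$ and $\bar f=-1$ elsewhere. Then
$$R_{01c}(f)\ge c-\beta\,\mathbb E\big[\eta[\![f=1]\!]\big]=\beta\Pr(\bar f\ne y)+c-\beta\Pr(y=1),$$
with equality if $f$ takes only the values $1$ and ®. Every homogeneous halfspace equals $\bar h$ for such an $h\in\mathcal H_{\rm lin}$: take $w_M=-w_1$ and all other weights equal to $w_1$. Since $R_{01c'}(h)\le R_{01c}(h)+c'-c$, the claim follows from (1). □

*Proof of Corollary 1.* We have $1-\|q\|^2\le1-q_{h^*}^2\le2(1-q_{h^*})$. Hence
$$\beta\varepsilon/4\ge S_\lambda(q)-R(h^*)\ge(\beta-2\lambda)\,\mathbb E[1-q_{h^*}],$$
so $\mathbb E[1-q_{h^*}]\le\varepsilon/2$. Wherever $\operatorname{argmax}_jq_j\ne h^*$, we have $1-q_{h^*}\ge1/2$. □

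## H Proof of Theorem 4

*Proof.* (a) Fix $h_0\in H$. Run the algorithm with exact answers on the distribution with $\mathbb E[y\mid x]=2\lambda h_0(x)$. Every action has conditional risk at least $c$ there, so the output $f$ has risk at least $c$.

Let $\phi_1,\dots,\phi_n$ be the queries. Let $V$ be spanned by the functions $\phi_i(x,1)-\phi_i(x,-1)$ and by $\Pr(f(x)=1\mid x)-\Pr(f(x)=-1\mid x)$. Then $\dim V\le n+1$.

Fix $h\in H$, and let $\Delta$ be its $L^1$ distance from $V$. By the Hahn–Banach theorem, there is a function $\chi$ with $|\chi|\le1$ that is orthogonal to $V$ and has $\mathbb E[\chi h]=\Delta$. Consider the distribution with
$$\mathbb E[y\mid x]=2\lambda h_0(x)+(1-2\lambda)\chi(x).$$
It gives the same answers to all the queries. The algorithm therefore outputs the same $f$, and the risk of $f$ is unchanged. The error of $h$ is now $c+2\lambda\Pr(h\ne h_0)-c\Delta$. Success requires $c\Delta\le2\lambda\Pr(h\ne h_0)+\varepsilon$. Since $c\ge1/4$, this gives $N_H(8\lambda,4\varepsilon)\le n+1$ for the worst-case $n$.

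(b) We run the rounds $i=0,\dots,T$ of Section 4.3 with centers $h_i\in H$ in place of subspaces, starting from any $h_0$. Fix $h\in H$ with error $R(h)$ within $\varepsilon/4$ of the infimum. Put $r_i=\Pr(h\ne h_i)$ and $s_i=r_i+\varepsilon$.

In round $i$, take the space $V$ of Definition 4 for $h_i$. Choose an Auerbach basis $(v_k)$ of $V$, so that $\mathbb E|v_k|=1$ and every $v=\sum_ka_kv_k$ has $|a_k|\le\mathbb E|v|$. The set $E=\{\sum_k|v_k|\le N/(\gamma\varepsilon)\}$ has probability at least $1-\gamma\varepsilon$. The best approximant of $h$ in $V$ has $L^1$ norm at most $2$. Hence the convex set
$$\mathcal V=\Big\{\mathbf 1_E\sum\nolimits_ka_kv_k:\ |a_k|\le2\Big\}$$
contains a function within $2\gamma s_i$ of $h$ in $L^1$.

Use two actions with zero-one costs, and the score functions $g=\big(\frac{1+v}2,\frac{1-v}2\big)$ for $v\in\mathcal V$. Then $\|g-e_h\|_1=|v-h|$ and $\ell^\top g=(1-yv)/2$. Since $\mu$ is known, the only unknown part of $F$ is $\mathbb E[yv]$.

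One query of the stated tolerance estimates $\mathbb E[yv_k\mathbf 1_E]$ to within $\gamma\varepsilon/(2N)$. So $N$ queries determine $F$ to within $\gamma\varepsilon/2$ on $\mathcal V$, and give a $\gamma\varepsilon$-minimizer. Lemma 2 yields
$$S_\lambda(q_i)+\tfrac\lambda4\Pr(\hat h_i\ne h)\le R(h)+6\gamma s_i .$$

Choose $h_{i+1}\in H$ whose distance to $\hat h_i$ is minimal up to $\gamma\varepsilon$. This needs no queries. If $S_\lambda(q_i)>R(h)$, then
$$r_{i+1}\le2\Pr(\hat h_i\ne h)+\gamma\varepsilon\le49\gamma s_i/\lambda\le s_i/4 .$$
As in Appendix F, some $q_i$ has $S_\lambda(q_i)\le R(h)+\varepsilon/4$. One further query per round estimates $S_\lambda(q_i)$ to within $\varepsilon/4$. Return $f_q$ for the $q_i$ with the smallest estimate. Lemma 1, with $c'=1$ and no mass on ®, completes the proof. □

## I Limitations

The polynomial-time guarantee needs near-Gaussian inputs and a fixed number of classes, and the output is not a linear model. We have not optimized the dependence on $K$. The constants are large, and we report no experiments. With offsets, the exponent $\log^3(1/\varepsilon)$ may not be optimal. The unconditional lower bounds apply only to SQ algorithms, and Theorem 4 counts the queries of deterministic algorithms rather than their running time.
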